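# Lift-and-project cuts for unconstrained convex quadratic integer programs

Claude

*Autonomous unpublished manuscript*

## Tight worst-case bounds for Cholesky and other extended formulations

**Abstract** We study rank one cuts for minimizing a positive definite quadratic function over $\mathbb Z^n$, with no further constraints. In the original formulation, and in the separable extended formulation given by a Cholesky factorization, split cuts close a fraction $\Theta(1/n^2)$ of the integrality gap in the worst case. We prove that every instance has a unimodular change of variables after which lift-and-project cuts on the Cholesky formulation close a fraction $\Omega(1/(n\log n))$. The logarithm is necessary, even if every representation by $n$ squares and every split disjunction is allowed. More generally, the optimal worst-case guarantee with at most $n+q$ squares is $\Theta((q+n/\log n)/n^2)$ for $0\le q\le n$. No convex extended formulation with continuous auxiliary variables improves on the order $1/n$ attained with $2n$ squares. The changes of variables are shown to exist, but we give no efficient method for finding them.

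**Keywords** Lift-and-project cuts · Extended formulations · Integer least squares · Geometry of numbers

**Mathematics Subject Classification** 90C11 · 90C57 · 11H06

## 1 Introduction

This paper asks how much a reformulation can strengthen one round of lift-and-project cuts. We consider the problem

$$z^*=\min\{f(x)\mid x\in\mathbb Z^n\},\qquad f(x)=(x-\bar x)^TQ(x-\bar x),\tag{IQP}$$

where $n\ge2$, $Q$ is symmetric positive definite and $\bar x\notin\mathbb Z^n$. The continuous relaxation has value zero, so a lower bound $z$ closes the fraction $z/z^*$ of the integrality gap.

Lift-and-project cuts were extended to convex programs by Stubbs and Mehrotra [19]. Kılınç, Linderoth and Luedtke [9] gave an LP-based method for generating them and used it to approximate the rank one closure. Giving each term of a separable function its own variable raised the average gap closed on their separable instances from 23.3% to 81.0%. They made quadratic functions separable by a Cholesky factorization, and closed 97.5% of the gap on portfolio instances in this way. A quadratic function has many other representations as a sum of squares. It is therefore natural to ask what the Cholesky formulation can guarantee, and how far another formulation could improve on it.

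Cuts in an extended space can be stronger than cuts in the original space, as shown by Bodur, Dash and Günlük [3] for linear problems and by Modaresi, Kılınç and Vielma [12] for conic quadratic problems. Split cuts for (IQP) are described in [13]. Ellipsoidal and semidefinite bounds are developed in [4,5,15], and Wei, Xu and Yu [20] determine the dimensions in which certain closures of the semidefinite relaxation are exact.

The closest quantitative results concern the closest vector problem, which is equivalent to (IQP). We state them for squared distances. Lagarias, Lenstra and Schnorr [11] certify the bound $\Omega(z^*/n^3)$ using a reduced basis. Banaszczyk [2], improving on Håstad [8], certifies $\Omega(z^*/n^2)$ using one dual vector, which amounts to one split disjunction. Aharonov and Regev [1] certify $\Omega(z^*/n)$ using polynomially many dual vectors drawn from a discrete Gaussian distribution. Read as a formulation, their certificate uses an additional square and a general split disjunction for every sampled vector. It gives no bound for $n$ squares or for disjunctions on single variables.

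Table 1 summarizes our results. A *change of variables* always means a unimodular one, and it may depend on both $Q$ and $\bar x$.

**Table 1** Worst-case fraction of the gap of (IQP) closed by the rank one split closure. In every row but the second, lift-and-project cuts attain the stated order after a change of variables.

| Formulation | Fraction closed |
|---|---|
| Original formulation $\eta\ge f(x)$ | $\Theta(1/n^2)$ |
| Cholesky formulation in the given variables | $\Theta(1/n^2)$ |
| Cholesky formulation in the best variables | $\Theta(1/(n\log n))$ |
| Best sum of at most $n+q$ squares, $0\le q\le n$ | $\Theta((q+n/\log n)/n^2)$ |
| Best convex extended formulation | $\Theta(1/n)$ |

The first row is essentially classical, and the guarantee in the last row is essentially that of [1] if polynomially many squares and general splits are allowed. Our main contributions are both directions of the third and fourth rows, the limit in the last row, and the attainment of these orders by lift-and-project cuts. Thus the Cholesky formulation, in suitable variables, has the best worst-case guarantee of all formulations with $n$ squares, up to a constant. The first $O(n/\log n)$ additional squares do not change its order, and arbitrary extended formulations gain a factor $\Theta(\log n)$.

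Section 2 collects background. Section 3 shows that the Cholesky formulation may gain nothing in the given variables. Section 4 constructs the change of variables, Sect. 5 proves the matching limits, and Sect. 6 concludes.

*Notation* We write $\|u\|$ for the Euclidean norm, $|u|$ for the vector of absolute values, $e$ for the vector of ones and $e_i$ for a unit coordinate vector. The distance from $\theta\in\mathbb R$ to $\mathbb Z$ is $\langle\theta\rangle$, and $P_V$ is the orthogonal projection onto $V$. Logarithms are natural, and implied constants are absolute.

## 2 Background

### 2.1 Lift-and-project cuts for sums of squares

For a convex set $R$ whose variables include $x$, and for $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, let

$$R^{(\pi,\pi_0)}=\operatorname{conv}\big((R\cap\{\pi^Tx\le\pi_0\})\cup(R\cap\{\pi^Tx\ge\pi_0+1\})\big).$$

The *split closure* is the intersection of all these sets. The *lift-and-project closure* uses only $\pi\in\{e_1,\dots,e_n\}$. A change of variables does not affect the split closure of a given set.

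A *factorization* is a matrix $A\in\mathbb R^{N\times n}$, with rows $a_j^T$, such that $A^TA=Q$. The associated formulation minimizes $e^Ty$ over

$$R(A)=\{(x,y)\mid (a_j^T(x-\bar x))^2\le y_j,\ j=1,\dots,N\}.$$

Let $z_L(A)\le z_S(A)$ be the infima of $e^Ty$ over its lift-and-project and split closures. The *Cholesky formulation* has $A$ square and upper triangular with positive diagonal.

More generally, a *convex extended formulation* is a convex set in variables $(x,\eta,y)$ whose projection onto $(x,\eta)$ is $\{\eta\ge f(x)\}$. Its objective is $\eta$, and only $x$ is integer. The set $R(A)$ is an example, with $\eta=e^Ty$.

**Lemma 1** *Let $A$ be a factorization.*

*(a) If $A^Tu=\pi\in\mathbb Z^n$ and $\pi_0=\lfloor\pi^T\bar x\rfloor$, then every point of $R(A)^{(\pi,\pi_0)}$ satisfies $\sum_j|u_j|\sqrt{y_j}\ge\langle\pi^T\bar x\rangle$.*

*(b) If $t\ge0$ satisfies $t^T|u|\ge1/2$ whenever $A^Tu\in\mathbb Z^n\setminus\{0\}$, then $z_S(A)\le\|t\|^2$.*

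*Proof* (a) On either side of the disjunction,

$$\langle\pi^T\bar x\rangle\le|u^TA(x-\bar x)|\le\sum_j|u_j|\sqrt{y_j}.$$

The last expression is concave, so the inequality extends to the convex hull.

(b) We show that the point with $x=\bar x$ and $y_j=t_j^2$ survives every split. We may assume $\phi=\pi^T\bar x-\pi_0\in(0,1)$. By LP duality,

$$\max\{\pi^Tv\mid |Av|\le t\}=\min\{t^T|u|\mid A^Tu=\pi\}\ge1/2.$$

Choose $v$ with $|Av|\le t$ and $\pi^Tv=1/2$. The points $\bar x-2\phi v$ and $\bar x+2(1-\phi)v$ lie on the two hyperplanes of the split. With weights $1-\phi$ and $\phi$, their average is $\bar x$, and the average of the $j$th square is $4\phi(1-\phi)(a_j^Tv)^2\le t_j^2$. The claim follows because $y$ can be increased freely. □

### 2.2 Lattices

Write $Q=B^TB$ with $B$ square, and set $L=B\mathbb Z^n$, $b=B\bar x$ and $d=\operatorname{dist}(b,L)$. Then $z^*=d^2$. A vector $\pi\in\mathbb Z^n$ corresponds to $w=B^{-T}\pi$ in the dual lattice $L^*$, and $\pi^T\bar x=w^Tb$.

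Every basis $w_1,\dots,w_n$ of $L^*$ defines a change of variables $x_i'=w_i^TBx$. Let $g_1,\dots,g_n$ be its Gram–Schmidt orthonormalization, and put $H_{il}=w_i^Tg_l$. Then $H$ is lower triangular with positive diagonal, and $f=\|H^{-1}(x'-\bar x')\|^2$. After the order of the variables and rows is reversed, $H^{-1}$ gives the Cholesky formulation. By Lemma 1(a), its lift-and-project closure satisfies

$$\sum_{l\le i}|w_i^Tg_l|\sqrt{y_l}\ \ge\ \langle w_i^Tb\rangle,\qquad i=1,\dots,n.\tag{1}$$

A list of lattice vectors is *primitive* if it extends to a basis. A lattice $\Gamma$ of rank $m$ is regarded as a subset of its span, and $\mu(\Gamma)$ is its covering radius. Let $\rho(S)=\sum_{v\in S}e^{-\pi\|v\|^2}$. The *discrete Gaussian distribution* on a lattice has probabilities proportional to $e^{-\pi\|w\|^2}$. We use the following facts [2], in which $w$ is discrete Gaussian on $\Gamma^*$ and $c,\xi\in\operatorname{span}\Gamma$.

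- **(F1)** Poisson summation gives $\mathbb E\cos(2\pi w^Tc)=\rho(\Gamma-c)/\rho(\Gamma)$ and $\rho(\Gamma)=\rho(\Gamma^*)/\det\Gamma$. In particular, $\rho(\Gamma-c)\le\rho(\Gamma)$ and $\rho(\Gamma)\ge1/\det\Gamma$.
- **(F2)** $\rho(\{v\in\Gamma-c\mid\|v\|>\sqrt m\})\le2^{-m}\rho(\Gamma)$.
- **(F3)** $\mathbb E\,e^{2\pi\xi^Tw}\le e^{\pi\|\xi\|^2}$, and hence $\mathbb E\|w\|^2\le m/(2\pi)$.

Multiplying $\xi$ in (F3) by a centered normal variable of variance $1/(4\pi)$ and averaging gives

$$\mathbb E\exp\big(\tfrac\pi2(\xi^Tw)^2\big)\le\sqrt2\qquad\text{for }\|\xi\|\le1.\tag{2}$$

A lattice is *stable* if its determinant is one and all its sublattices have determinant at least one. Every lattice has a *canonical filtration* $\{0\}=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma$; see [7] and [16, Sect. 2]. Its successive quotients, realized as orthogonal projections, are multiples of stable lattices by strictly increasing factors. List each factor as many times as the rank of its quotient. We call the resulting numbers $\delta_1\le\dots\le\delta_m$ the *scales* of $\Gamma$. Every sublattice of rank $r$ has determinant at least $\delta_1\cdots\delta_r$, with equality for members of the filtration. The scales of $\Gamma^*$ are the reciprocals of those of $\Gamma$.

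Regev and Stephens-Davidowitz [16, Sect. 6] proved the next statement conditionally on Bourgain's slicing conjecture. Klartag and Lehec [10] have since proved that conjecture.

**Theorem 1** ([10,16]) *There is an absolute constant $\kappa\ge1$ such that every stable lattice of rank $m$ has covering radius at most $\kappa\sqrt m$.*

Put $C_0=e^{\pi\kappa^2}$. We pass from stable to general lattices as in [16].

**Lemma 2** *A lattice $\Gamma$ with scales $\delta_1,\dots,\delta_m$ satisfies*

$$\mu(\Gamma)^2\le\kappa^2\sum_i\delta_i^2,\qquad \rho(\Gamma)\le C_0^m\prod_i\max\{1,1/\delta_i\}.$$

*The product equals $1/\det\Gamma'$ for some sublattice $\Gamma'$, where $\det\{0\}=1$.*

*Proof* The function $\mu^2$ is subadditive along the filtration, which gives the first inequality. By (F1), $\rho$ is submultiplicative along the filtration. Since $\rho$ decreases under dilation, it suffices to prove the second inequality when $\Gamma$ is $\delta\le1$ times a stable lattice. Its Voronoi cell $\mathcal V$ is symmetric, has volume $\delta^m$, and lies in the ball of radius $\kappa\sqrt m$. Pairing $u$ with $-u$ gives

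$$1=\sum_{v\in\Gamma}\int_{\mathcal V}e^{-\pi\|v+u\|^2}du\ge\rho(\Gamma)\int_{\mathcal V}e^{-\pi\|u\|^2}du\ge\rho(\Gamma)\,\delta^mC_0^{-m}.$$

For $\Gamma'$, take the member of the filtration comprising the scales below one. □

Our hard instances use the mean value formula for random lattices.

**Theorem 2** ([17,18]) *Let $\Lambda\subset\mathbb R^n$ be a Haar-random lattice of determinant one, let $1\le r<n$, and let $Y\subseteq(\mathbb R^n)^r$ be a Borel set. The expected number of linearly independent $r$-tuples of vectors of $\Lambda$ in $Y$ is $\operatorname{vol}Y$.*

The unit ball has volume $\omega_n\le(2\pi e/n)^{n/2}<(5/\sqrt n)^n$. Therefore

$$\det L=1\quad\Longrightarrow\quad\text{some choice of }\bar x\text{ gives }z^*\ge n/25.\tag{3}$$

## 3 The Cholesky formulation in the given variables

We first record the guarantee of a single disjunction. It is due to Banaszczyk [2], up to the constant.

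**Lemma 3** *If $\Gamma$ has rank $m$ and $c\in\operatorname{span}\Gamma\setminus\Gamma$, then some primitive $w\in\Gamma^*$ satisfies $\langle w^Tc\rangle^2/\|w\|^2\ge\operatorname{dist}(c,\Gamma)^2/(7m^2)$.*

*Proof* Scale so that $\operatorname{dist}(c,\Gamma)^2=7m/(2\pi)>m$. By (F1) and (F2), $\mathbb E\cos(2\pi w^Tc)\le1/2$. Since $1-\cos(2\pi\theta)\le2\pi^2\langle\theta\rangle^2$, (F3) gives

$$\mathbb E\langle w^Tc\rangle^2\ge\frac1{4\pi^2}\ge\frac{\mathbb E\|w\|^2}{2\pi m}.$$

Some nonzero $w$ thus has ratio at least $1/(2\pi m)$. Dividing $w$ by an integer to make it primitive does not decrease the ratio. □

Apply this to $L$ and $b$. On both sides of the corresponding split, $f(x)\ge\langle w^Tb\rangle^2/\|w\|^2$. Hence the split closure of every formulation closes at least the fraction $1/(7n^2)$ of the gap. The Cholesky formulation need not improve this order.

*Example 1* The set $\{\|w\|_1\le n/6\}$ has volume $(n/3)^n/n!<1$. By Theorem 2, some lattice $\Lambda$ of determinant one has no nonzero point in it. This is an open condition, so we may take $\Lambda$ rational. By the Hermite normal form, $\Lambda$ is generated by the rows of a lower triangular matrix $H$ with positive diagonal.

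Take $B=A=H^{-1}$, which gives the Cholesky formulation after reversal of order, and choose $\bar x$ as in (3). Then $A^Tu\in\mathbb Z^n$ if and only if $u\in\Lambda$. Lemma 1(b) applies with $t=(3/n)e$ and gives

$$z_S(A)\le9/n\le225z^*/n^2.$$

## 4 A change of variables that strengthens lift-and-project cuts

**Theorem 3** *There is an absolute constant $\gamma>0$ such that the following hold for every instance of (IQP).*

*(a) After a suitable change of variables, the Cholesky formulation satisfies $z_L\ge\gamma z^*/(n\log n)$.*

*(b) For each $1\le q\le n$, after a suitable change of variables, a formulation with at most $n+q$ squares satisfies $z_L\ge\gamma qz^*/n^2$. It consists of at most $q$ terms $\alpha(x_i-\bar x_i)^2$ and the Cholesky formulation of the remainder.*

By (1), part (a) calls for many short dual vectors whose inner products with $b$ are far from integers. They must form a primitive list. They must also be much closer to orthogonal than independent random vectors are, so we will sample them successively from distributions that are compressed along the vectors already chosen.

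Fix the absolute constants

$$p_0=\lceil(eC_0)^4\rceil,\qquad\varepsilon=\frac1{200\log p_0}\le\frac1{800},\qquad K=\max\{p_0,\sqrt{625\pi/\varepsilon}\}.$$

### 4.1 Normalization

**Lemma 4** *There are a subspace $F$ of dimension $m\ge1$ spanned by vectors of $L^*$, and a number $0<s=O(\sqrt n/d)$, such that $\Gamma=sP_FL$ and $c=sP_Fb$ satisfy:*

1. *$\operatorname{dist}(c,\Gamma)\ge K\sqrt m$;*
2. *all scales of $\Gamma^*$ are at most $1/K$;*
3. *$\rho(\Gamma/K)\le e^{\varepsilon m}\rho(K\Gamma)$.*

*Proof* Let $\theta=d/(2\kappa\sqrt n)$. Let $L'$ be the member of the canonical filtration of $L$ comprising the scales at most $\theta$, and put $F=(L')^\perp$. Lemma 2 gives $\mu(L')\le d/2$. From

$$d^2\le\operatorname{dist}(P_Fb,P_FL)^2+\mu(L')^2$$

we obtain $m\ge1$ and $\operatorname{dist}(P_Fb,P_FL)\ge d/2$.

All scales of $P_FL$ exceed $\theta$. By Lemma 2, the function $\varphi(t)=\rho(tP_FL/\theta)$ lies between $1$ and $C_0^m$ for $t\ge1$. Some $t=K^{2i}$ with $0\le i<\lceil\varepsilon^{-1}\log C_0\rceil$ therefore satisfies $\varphi(t)\le e^{\varepsilon m}\varphi(K^2t)$. The choice $s=Kt/\theta$ has all three properties. □

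We have $s\Gamma^*=L^*\cap F$ and $(sw)^Tb=w^Tc$ for $w\in\Gamma^*$. Thus multiplication by $s$ takes primitive lists in $\Gamma^*$ to primitive lists in $L^*$. Until Sect. 4.4 we work in $F$ and assume that $m$ exceeds a sufficiently large absolute constant $m_0$.

**Lemma 5** *Let $S$ be a subset of a translate of $\Gamma$ that lies in a ball of radius $24\sqrt m$ and has pairwise distances greater than $\sqrt m$. Then $\#S\le2e^{2\varepsilon m}$.*

*Proof* Let $S_0=\{v\in\Gamma\mid\|v\|\le\sqrt m/K\}$. Applying (F2) to $K\Gamma$ gives $\#S_0\ge\rho(K\Gamma)/2$. The sums of a point of $S$ and a point of $S_0$ are distinct and lie in a ball of radius $25\sqrt m$. After centering this ball and dividing by $K$, each sum has Gaussian weight at least $e^{-625\pi m/K^2}\ge e^{-\varepsilon m}$. By (F1) and Lemma 4,

$$\#S\cdot\#S_0\le e^{\varepsilon m}\rho(\Gamma/K)\le e^{2\varepsilon m}\rho(K\Gamma).\qquad\square$$

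### 4.2 Sampling basis vectors

Let $D$ be the discrete Gaussian distribution on $\Gamma^*$. Given a list $w_1,\dots,w_i$, call $w\in\Gamma^*$ *admissible* if $\sqrt m/5\le\|w\|\le\sqrt m$ and the list $w_1,\dots,w_i,w$ is primitive.

**Lemma 6** *If $0\le i\le\varepsilon m$ and $w_1,\dots,w_i$ is a primitive list with norms at most $\sqrt m$, then the inadmissible vectors have $D$-probability at most $e^{-m/4}$.*

*Proof* By (F1) and Lemma 4,

$$D(2\Gamma^*)=2^{-m}\rho(\Gamma/2)/\rho(\Gamma)\le2^{-m}e^{\varepsilon m}\le e^{-0.69m}.\tag{4}$$

Comparing the weights of $w$ and $2w$ gives

$$D(\|w\|<\sqrt m/5)\le e^{3\pi m/25}D(2\Gamma^*)\le e^{-0.3m}.$$

Also, $D(\|w\|>\sqrt m)\le2^{-m}$ by (F2).

Let $M$ be the lattice generated by $w_1,\dots,w_i$. The extended list fails to be primitive exactly when $w\in M+p\Gamma^*$ for some prime $p$. Let $\delta_1\le\dots\le\delta_m\le1/K$ be the scales of $\Gamma^*$, and put $h=\lceil m/2\rceil$ and $\delta=\delta_h$. We treat three ranges of primes, in the manner of Ekedahl's sieve [6].

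*Case 1: $p\le p_0$.* The set $M+p\Gamma^*$ consists of $p^i$ cosets of $p\Gamma^*$. By (F1), each has probability at most $D(p\Gamma^*)\le D(2\Gamma^*)$. By (4), these primes contribute at most $p_0e^{m/200-0.69m}$ in total.

*Case 2: $p_0<p\le(m/\delta)^2$.* Let $\Gamma'\subseteq M+p\Gamma^*$ have rank $r$, and put $S=\Gamma^*\cap\operatorname{span}\Gamma'$. The space $S/pS$ embeds in $\Gamma^*/p\Gamma^*$, so the image of $\Gamma'$ in $S/pS$ has dimension at most $i$. Hence

$$\det\Gamma'\ge p^{\max\{r-i,0\}}\det S\ge p^{\max\{r-i,0\}}\delta_1\cdots\delta_r.$$

Apply Lemma 2 to $M+p\Gamma^*$ and use $\rho(\Gamma^*)\ge1/\det\Gamma^*$. This gives

$$D(M+p\Gamma^*)\le C_0^m\max_r\ p^{-\max\{r-i,0\}}\delta_{r+1}\cdots\delta_m\le C_0^m\max\{1/p,\delta\}^{h-i}.$$

Since $h-i\ge m/4$ and $\delta\le1/p_0$, the sum over this range is at most

$$C_0^m\big(p_0^{1-m/4}+m^2\delta^{m/4-2}\big)\le2m^2p_0^2e^{-m}.$$

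*Case 3: $p>(m/\delta)^2$.* Let $M_0$ be the member of the filtration of $\Gamma^*$ comprising the scales below $\delta$. Its rank is less than $m/2$. Let $U$ be the span of $M_0$, $M$, and all $u\in\Gamma^*$ with $\operatorname{dist}(u,\operatorname{span}M)\le\delta^2/m$. If $w\in M+pu$ and $\|w\|\le\sqrt m$, then $\operatorname{dist}(u,\operatorname{span}M)\le\sqrt m/p\le\delta^2/m$, so $w\in U$.

Choose $a\le i$ of the vectors $w_l$ that form a basis of $\operatorname{span}(M_0+M)$ modulo $\operatorname{span}M_0$. Extend them by $a'$ of the vectors $u$ to a basis of $U$ modulo $\operatorname{span}M_0$. Together with $M_0$ they generate a lattice whose determinant is at least $\delta^{a+a'}\det M_0$ and at most $m^a(\delta^2/m)^{a'}\det M_0$. Thus $a'\le a$, and $\dim U\le3m/4$. Lemma 2, used as in Case 2, now gives

$$D(U\cap\Gamma^*)\le C_0^m\max_{r\le3m/4}\delta_{r+1}\cdots\delta_m\le C_0^mK^{-m/4}\le e^{-m}.$$

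The five contributions sum to at most $e^{-m/4}$ for large $m$. □

We will also use the following implication, which holds for any random real $\theta$ because $\frac23\cos(\pi/4)-\frac13>\frac1{10}$:

$$\mathbb E\cos(2\pi\theta)\le1/10\quad\Longrightarrow\quad\Pr(\langle\theta\rangle\ge1/8)\ge1/3.\tag{5}$$

### 4.3 Sampling almost orthogonal vectors

Put $k=\lfloor\varepsilon m/\log m\rfloor$. Given $w_1,\dots,w_i$, define

$$V_i=\operatorname{span}\{w_1,\dots,w_i\},\qquad T_i=P_{V_i^\perp}+\sqrt k\,P_{V_i}.$$

Let $D_i$ be the distribution on $\Gamma^*$ with weights $e^{-\pi\|T_iw\|^2}$. Under $D_i$, the vector $T_iw$ is discrete Gaussian on $T_i\Gamma^*$, whose dual is $T_i^{-1}\Gamma$. Let

$$G_i=\{w\text{ admissible}\mid\|T_iw\|\le\sqrt m,\ \langle w^Tc\rangle\ge1/8\}.$$

```
for i = 0, 1, ..., k-1 do
    if D_i(G_i) < 1/4 then STOP
    draw w_{i+1} from D_i conditioned on G_i
end for
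```

**Algorithm 1:** Sampling with compression along earlier vectors.

**Lemma 7** *With positive probability, Algorithm 1 produces $k$ vectors. Consequently, $\Gamma^*$ contains a primitive list $w_1,\dots,w_k$ with*

$$\|w_i\|\le\sqrt m,\qquad\|P_{V_{i-1}}w_i\|\le\sqrt{m/k},\qquad\langle w_i^Tc\rangle\ge1/8.\tag{6}$$

*Proof* Let $J\le k$ be the number of vectors produced, and let $g_1,\dots,g_J$ be their Gram–Schmidt orthonormalization. Set $g_l=0$ for $J<l\le k$.

*Step 1: a fixed point is unlikely to come much closer to the span.* Every $w\in G_i$ satisfies $\|P_{V_i^\perp}w\|^2\ge m/25-m/k\ge m/36$. So, for a unit vector $\xi$ and $l\le J$,

$$\frac m{24}(\xi^Tg_l)^2\le\frac32\big((P_{V_{l-1}^\perp}\xi)^TT_{l-1}w_l\big)^2.$$

Suppose $\xi$ is determined by the first $i$ iterations, and let $l>i$. Conditioning on $G_{l-1}$ multiplies probabilities by at most four. By (2), the expectation of $\exp(m(\xi^Tg_l)^2/24)$ given the first $l-1$ iterations is at most $4\sqrt2<6$. Markov's inequality yields

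$$\Pr\Big(\sum_{l>i}(\xi^Tg_l)^2\ge\frac34\Big)\le6^ke^{-m/32}.$$

Let $v$ be a point determined by the first $i$ iterations. Taking $\xi$ along $P_{V_i^\perp}v$, we see that

$$\operatorname{dist}(v,V_i)\le2\operatorname{dist}(v,V_J)\tag{7}$$

fails with conditional probability at most $6^ke^{-m/32}$.

*Step 2: lattice points near the span are short or have a large coordinate.* Define

$$Z=\{v\in\Gamma\cup(\Gamma-c)\mid\|v\|\le2m\},\qquad Z_i=\{v\in Z\mid\operatorname{dist}(v,V_i)\le23\sqrt m\}.$$

By a fixed rule, choose a maximal subset $\mathcal N_i\subseteq Z_i$ with pairwise distances greater than $\sqrt m$. The ball of radius $2m$ in $V_i$ has a $\sqrt m$-net of size at most $(1+4\sqrt m)^i\le m^k\le e^{\varepsilon m}$. The balls of radius $24\sqrt m$ centered at this net cover $Z_i$. Lemma 5 therefore gives $\#\mathcal N_i\le4e^{3\varepsilon m}$.

Since $4(k+1)e^{3\varepsilon m}6^ke^{-m/32}<1$, with positive probability (7) holds for all $i\le J$ and all $v\in\mathcal N_i$. Fix such a run. We claim that every $v\in Z$ with $\operatorname{dist}(v,V_J)\le2\sqrt m$ satisfies

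$$\|v\|\le7\sqrt m\qquad\text{or}\qquad|g_l^Tv|>16\sqrt m\ \text{ for some }l\le J.\tag{8}$$

Indeed, if $v\in Z_i$, then $v$ is within $\sqrt m$ of some $v'\in\mathcal N_i$, and

$$\operatorname{dist}(v,V_i)\le2\operatorname{dist}(v',V_J)+\sqrt m\le7\sqrt m.$$

The sequence $\operatorname{dist}(v,V_i)$ thus decreases from $\|v\|$ to at most $2\sqrt m$ without entering $(7\sqrt m,23\sqrt m]$. Its decrease in step $l$ is at most $|g_l^Tv|$, which proves (8).

*Step 3: this run does not stop early.* Suppose $J<k$, and write $T=T_J$ and $P=P_{V_J}$. Let

$$S=\{v\in\Gamma-c\mid\|T^{-1}v\|\le\sqrt m\}.$$

Every $v\in S$ has $7\sqrt m<K\sqrt m\le\|v\|\le m$ and $\operatorname{dist}(v,V_J)\le\sqrt m$. Label $v$ by the vector $\nu\in\mathbb Z^J$ obtained by rounding the numbers $g_l^Tv/(8\sqrt m)$ toward zero. Then $\|Pv\|\ge8\sqrt m\|\nu\|$, and $\nu\ne0$ by (8).

Let $S_\nu$ be a nonempty class of points with the same label, and fix $v_0\in S_\nu$. For $v\in S_\nu$, the difference $v-v_0$ belongs to $Z$ and is within $2\sqrt m$ of $V_J$. Its coordinates along the $g_l$ are less than $16\sqrt m$ in absolute value, so (8) gives $\|v-v_0\|\le7\sqrt m$. It follows that

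$$\|T^{-1}v\|^2-\|T^{-1}(v-Pv_0)\|^2=\frac{\|Pv\|^2-\|P(v-v_0)\|^2}{k}\ge\frac{(64\|\nu\|^2-49)m}{k}\ge\|\nu\|^2\log m.$$

The points $T^{-1}(v-Pv_0)$ lie in one translate of $T^{-1}\Gamma$. Hence (F1) gives $\rho(T^{-1}S_\nu)\le m^{-3\|\nu\|^2}\rho(T^{-1}\Gamma)$. Summing over $\nu\neq0$, and using (F2) outside $S$, we obtain

$$\mathbb E_{D_J}\cos(2\pi w^Tc)=\frac{\rho(T^{-1}(\Gamma-c))}{\rho(T^{-1}\Gamma)}\le2^{-m}+(1+3m^{-3})^m-1\le\frac1{10}.$$

Since $T^{-1}$ is a contraction, (F1) also gives $\rho(T\Gamma^*)\ge k^{-J/2}\rho(\Gamma^*)$. Thus $D_J\le k^{J/2}D\le e^{\varepsilon m}D$ pointwise. Combining (5), (F2) and Lemma 6 gives

$$D_J(G_J)\ge\frac13-2^{-m}-e^{\varepsilon m-m/4}\ge\frac14.$$

This contradicts the stopping rule. Hence $J=k$, and (6) follows from the definition of $G_i$. □

### 4.4 Proof of Theorem 3

Apply Lemma 4, and recall that $1/s^2=\Omega(z^*/n)$.

*Case 1: $m\le m_0$.* Lemma 3 gives a primitive $w\in\Gamma^*$ with $\langle w^Tc\rangle^2/\|sw\|^2=\Omega(1/s^2)$. Extend $sw$ to a basis of $L^*$. Inequality (1) with $i=1$ gives $z_L=\Omega(z^*/n)$, which proves (a).

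For (b), split off the term $\alpha(x_1'-\bar x_1')^2$ with $\alpha=1/(2\|sw\|^2)$. The remainder is at least $f/2$, so it is positive definite. Lemma 1(a) gives $z_L\ge\alpha\langle w^Tc\rangle^2=\Omega(z^*/n)$.

*Case 2: $m>m_0$.* For (a), take the list in Lemma 7 and extend $sw_1,\dots,sw_k$ to a basis of $L^*$. Add the first $k$ inequalities (1). By (6), the diagonal terms contribute a coefficient vector of norm at most $s\sqrt{km}$. The other terms contribute one of norm at most $ks\sqrt{m/k}=s\sqrt{km}$. The Cauchy–Schwarz inequality gives $k/8\le2s\sqrt{km}\sqrt{e^Ty}$, and so

$$z_L\ge\frac{k}{256ms^2}=\Omega\Big(\frac{z^*}{n\log n}\Big).$$

For (b), we combine the sampling idea of [1] with Lemma 6. Now put $k=\min\{q,\lfloor\varepsilon m\rfloor\}$, so that $k/m=\Omega(q/n)$. Draw $w_1,\dots,w_k$ successively from $D$, conditioning each on admissibility and on $\langle w_i^Tc\rangle\ge1/8$. Since $\operatorname{dist}(c,\Gamma)>\sqrt m$, (F1) and (F2) give $\mathbb E_D\cos(2\pi w^Tc)\le2^{-m}$. By (5) and Lemma 6, each conditioning event has probability at least $1/4$.

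For a fixed unit vector $\xi\in F$, (2) now gives

$$\Pr\Big(\sum_i(\xi^Tw_i)^2\ge3m\Big)\le6^me^{-3\pi m/2}<5^{-m}.$$

The unit sphere has a $1/2$-net of size at most $5^m$, and the norm of a linear map is at most twice its maximum on this net. Some outcome therefore satisfies $\sum_iw_iw_i^T\preceq12mI$.

Extend $sw_1,\dots,sw_k$ to a basis of $L^*$ and set $\alpha=1/(24ms^2)$. Then $\alpha\sum_{i\le k}(x_i'-\bar x_i')^2\le f/2$, so splitting off these terms leaves a positive definite remainder. Lemma 1(a), applied to each of them, gives

$$z_L\ge\alpha\sum_{i\le k}\langle\bar x_i'\rangle^2\ge\frac{\alpha k}{64}=\Omega\Big(\frac{qz^*}{n^2}\Big).\qquad\square$$

Part (b) also gives a guarantee for the semidefinite relaxation used by Park and Boyd [15].

**Corollary 1** *For every instance of (IQP), after a suitable change of variables and an integer translation making $\bar x\in[0,1)^n$,*

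$$\min\{\operatorname{tr}(QX)-2\bar x^TQx+\bar x^TQ\bar x\mid X\succeq xx^T,\ X_{ii}\ge x_i\ \forall i\}=\Omega(z^*/n).$$

*Proof* Use the construction for $q=n$, so that $Q\succeq\alpha\sum_{i\le k}e_ie_i^T$. The objective is $\operatorname{tr}(QY)$, where $Y=X-x\bar x^T-\bar xx^T+\bar x\bar x^T\succeq0$. Moreover, $Y_{ii}\ge\max\{x_i,x_i^2\}-2\bar x_ix_i+\bar x_i^2\ge\langle\bar x_i\rangle^2$. The objective is thus at least $\alpha\sum_{i\le k}\langle\bar x_i\rangle^2=\Omega(z^*/n)$. □

## 5 Limits of extended formulations

A single instance in each dimension shows that Theorem 3 is optimal for all formulations at once. The statement concerns split closures, so it covers every change of variables.

**Theorem 4** *There is an absolute constant $C$ such that, for every sufficiently large $n$, some instance of (IQP) has all of the following properties.*

*(a) Every factorization with $n+q$ rows, $0\le q\le n$, satisfies $z_S(A)\le C(q+n/\log n)z^*/n^2$.*

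*(b) The split closure of every convex extended formulation has value at most $Cz^*/n$.*

*(c) For every $r\ge1$, the $r$th split closure of $\{\eta\ge f(x)\}$ has value at most $Crz^*/n^2$.*

For (a), we show that a strong factorization would produce many short, almost orthogonal vectors projecting into $L^*$. A volume estimate excludes these in a random lattice. Define

$$X_N(r,\ell)=\Big\{(u_1,\dots,u_r)\in(\mathbb R^N)^r\ \Big|\ \|u_j\|\le\ell,\ \sum_{l<j}|u_j^Tu_l|\le\frac{\ell^2}2\ \ \forall j\Big\}.$$

Let $Y_q(r,\ell)$ be the image of $X_{n+q}(r,\ell)$ when the last $q$ coordinates of each vector are deleted. These sets are compact, and their defining conditions are inherited by subsequences.

**Lemma 8** *For $0\le q\le n$ and $1\le r\le n$,*

$$\operatorname{vol}Y_q(r,\ell)\le(4232\,\ell/\sqrt n)^{nr}\,n^{qr-r(r-1)/4}.$$

*Proof* We first bound the volume of $X_N(r,1)$ for $N\ge r$, ignoring the null set of dependent tuples. Let $h_j$ be the distance from $u_j$ to the span of its predecessors. On that span, the map $v\mapsto(v^Tu_l)_{l<j}$ has determinant $h_1\cdots h_{j-1}$ in absolute value. The component of $u_j$ in the span is therefore confined to a set of volume $1/((j-1)!\,h_1\cdots h_{j-1})$. Its orthogonal component lies in a unit ball. Integrating in the order $u_r,\dots,u_1$ gives

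$$\operatorname{vol}X_N(r,1)\le\prod_{j=1}^r\frac1{(j-1)!}\int_{\substack{v\in\mathbb R^{N-j+1}\\\|v\|\le1}}\|v\|^{-(r-j)}dv\le\prod_{j=0}^{r-1}\frac{N\omega_{N-j}}{j!}.$$

Comparison with the integral of $e^{-N\|v\|^2/2}$ gives $\omega_{N-j}\le e^{N/2}(2\pi/N)^{(N-j)/2}$. Also, $1/j!\le e^NN^{-j}$ and $N\le2^N$. The factor with index $j$ is thus at most $(23/\sqrt N)^NN^{-j/2}$. By homogeneity,

$$\operatorname{vol}X_N(r,\ell)\le(23\ell/\sqrt N)^{Nr}N^{-r(r-1)/4}.\tag{9}$$

Take a tuple in $X_{n+q}(r,\ell)$ and change each of the $qr$ deleted coordinates by at most $\ell/(4n^{3/2})$. Each vector moves by at most $\ell/(4n)$, so the new tuple lies in $X_{n+q}(r,2\ell)$. By Fubini's theorem and (9),

$$\operatorname{vol}Y_q(r,\ell)\le\Big(\frac{2n^{3/2}}\ell\Big)^{qr}\operatorname{vol}X_{n+q}(r,2\ell)\le\Big(\frac{46\ell}{\sqrt n}\Big)^{nr}(92n)^{qr}n^{-r(r-1)/4}.$$

The claim follows from $q\le n$ and $46\cdot92=4232$. □

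*Proof of Theorem 4* Put

$$\ell_i=2^i\sqrt n/8,\qquad r_{q,i}=\lceil1+4q+32in/\log n\rceil.$$

If $i\ge1$ and $r=r_{q,i}<n$, Lemma 8 gives

$$\operatorname{vol}Y_q(r,\ell_i)\le(529\cdot2^i)^{nr}e^{-8inr}\le e^{-in}.$$

The ball of radius $\ell_0$ has volume at most $(5/8)^n$. The sum of all these volumes, over $i\ge1$ and $0\le q\le n$, tends to zero. By Theorem 2, for large $n$ there is a lattice $L^*$ of determinant one with two properties:

- **(P1)** Every nonzero vector of $L^*$ has norm greater than $\ell_0$.
- **(P2)** For $i\ge1$ and $0\le q\le n$, a linearly independent tuple of vectors of $L^*$ in $Y_q(r,\ell_i)$ has $r\le r_{q,i}$.

Here (P2) is automatic when $r_{q,i}\ge n$. Let $B$ be a basis matrix of $L$, set $Q=B^TB$, and choose $\bar x$ as in (3). Then $z^*\ge n/25$.

(a) The matrix $W=AB^{-1}$ has orthonormal columns. In suitable orthonormal coordinates on $\mathbb R^{n+q}$, the map $W^T$ deletes the last $q$ coordinates. Moreover, $A^Tu\in\mathbb Z^n\setminus\{0\}$ if and only if $W^Tu\in L^*\setminus\{0\}$.

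We construct the vector in Lemma 1(b) by a variant of the perceptron update [14]. Start with $t=e/n$. While some $u$ satisfies $W^Tu\in L^*\setminus\{0\}$ and $t^T|u|<1/2$, replace $t$ by $t+|u|/\|u\|^2$. This increases $\|t\|^2$ by at most $2/\|u\|^2$. The selected vectors $u_1,u_2,\dots$ satisfy

$$\ell_0<\|u_j\|\le\|u_j\|_1<\frac n2,\qquad\sum_{l<j}\frac{|u_j^Tu_l|}{\|u_l\|^2}<\frac12.\tag{10}$$

Consider any $M\geq1$ selected vectors with norms in $(\ell_{i-1},\ell_i]$. By (10), they form a tuple in $X_{n+q}(M,\ell_i)$ in their order of selection. Their Gram matrix $G$ satisfies

$$\operatorname{tr}G\ge M\ell_i^2/4,\qquad\operatorname{tr}G^2\le M\ell_i^4+2M(\ell_i^2/2)^2=\tfrac32M\ell_i^4.$$

Hence $\operatorname{rank}G\ge(\operatorname{tr}G)^2/\operatorname{tr}G^2\ge M/24$. Their images under $W^T$ contain at least $M/24-q$ linearly independent vectors, so (P2) gives $M\le24(q+r_{q,i})$.

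By (10), only finitely many values of $i$ occur, so the procedure terminates. Lemma 1(b) now gives

$$z_S(A)\le\|t\|^2\le\frac2n+\sum_{i\ge1}\frac{48(q+r_{q,i})}{\ell_{i-1}^2}=O\Big(\frac{q+n/\log n}{n}\Big).$$

Together with $z^*\ge n/25$, this proves (a).

(b) Let $R$ be a convex extended formulation. In the spirit of [3], we work with convex combinations of a fixed set of lifted points. For each $\sigma\in\{-1,1\}^n$, choose $\zeta_\sigma\in R$ with

$$B(x-\bar x)=\frac{\sqrt3}{\ell_0}\sigma,\qquad\eta=\frac{3n}{\ell_0^2}=192.$$

For uniform $\sigma$, the point $\bar\zeta=\mathbb E\zeta_\sigma\in R$ has $x=\bar x$ and $\eta=192$.

Consider a split with $\pi_0<\pi^T\bar x<\pi_0+1$, and let $w=B^{-T}\pi$. The points

$$\zeta^\pm=\mathbb E\big[(1\pm\operatorname{sign}(w^T\sigma))\zeta_\sigma\big]$$

belong to $R$ and have midpoint $\bar\zeta$. Their values of $\pi^Tx$ are $\pi^T\bar x\pm(\sqrt3/\ell_0)\mathbb E|w^T\sigma|$. Khintchine's inequality gives $\mathbb E|w^T\sigma|\ge\|w\|/\sqrt3$, so by (P1) both points satisfy the disjunction. Thus $\bar\zeta$ lies in the split closure, whose value is at most $192=O(z^*/n)$.

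(c) Given a split and a point $x$ with $\phi=\pi^Tx-\pi_0\in(0,1)$, put $w=B^{-T}\pi$ and $v=B^{-1}w/(2\|w\|^2)$. The points $x-2\phi v$ and $x+2(1-\phi)v$ lie on the hyperplanes of the split. With weights $1-\phi$ and $\phi$, they average to $x$, and their average objective value is

$$f(x)+\phi(1-\phi)/\|w\|^2\le f(x)+16/n.$$

By induction, the $r$th split closure contains $\{\eta\ge f(x)+16r/n\}$. Its value is therefore at most $16r/n=O(rz^*/n^2)$. □

Theorems 3 and 4, together with Sect. 3, establish Table 1. On the instance of Theorem 4, the original formulation needs $\Omega(n/\log n)$ rounds of split cuts to match one round of lift-and-project cuts on the Cholesky formulation of Theorem 3(a).

The model in [9] has bounded variables, and the results carry over when the bounds are sufficiently wide. Bounds that contain $\bar x$ and an optimal solution preserve the gap and can only increase closure values. Conversely, the points used in Example 1 and Theorem 4 have $x$-coordinates in a bounded set that depends only on the instance and, in (c), on $r$.

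## 6 Conclusion

For unconstrained strictly convex quadratic integer programs, we have determined the optimal worst-case strength of rank one cuts as a function of the number of squares, up to constant factors. A change of variables improves the guarantee of the Cholesky formulation from order $1/n^2$ to order $1/(n\log n)$. No other choice of $n$ squares or of split disjunctions gives a better order. The remaining logarithmic factor requires $\Omega(n)$ additional squares, and no convex extended formulation gains more.

We have not optimized the constants, and Algorithm 1 serves only as an existence proof. The theorems also do not address general constraints or average performance on test sets such as those of [9]. It would be worth testing whether heuristics for finding short, almost orthogonal dual vectors recover part of the gain in practice.
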